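# A short proof of a Lyusternik type theorem with a convex set constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h:\mathbb R^n\to\mathbb R^r$ be continuous near a zero $x_0$ and Fréchet differentiable at $x_0$, and let $Q$ be a convex set containing $x_0$, not necessarily closed. Jiménez and Novo showed that, under a normal cone regularity condition, the contingent cone and the cone of attainable directions to $h^{-1}(0)\cap Q$ at $x_0$ both equal the linearized cone. We give a short proof of their full theorem from one supporting hyperplane and one application of Brouwer's fixed point theorem. The theorem in turn implies Brouwer's.

*Keywords:* Lyusternik theorem; Contingent cone; Attainable directions; Convex set constraint; Brouwer fixed point theorem

## 1. Introduction

Consider the constraint system

$$h(x)=0,\qquad x\in Q,$$

where $h:\mathbb R^n\to\mathbb R^r$ is continuous near a solution $x_0$ and Fréchet differentiable at $x_0$, and $Q\subset\mathbb R^n$ is convex. Multiplier rules for programs with these constraints depend on knowing that the solutions of the linearized system are tangent to the feasible set.

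For $Q=\mathbb R^n$ and $h$ of class $C^1$ with surjective derivative, this is Lyusternik's theorem. Halkin [4] showed how Brouwer's theorem allows one to work with differentiability at a single point. Di [2] computed the contingent cone for closed convex $Q$ (see the account in [6, Section 3]). Jiménez and Novo [6, Theorem 3.2] removed closedness and also identified the cone of attainable directions, under the regularity condition (RC) recalled below. They deduced Fritz John and Kuhn–Tucker conditions for multiobjective programs.

The proof in [6] first treats directions in the relative interior of $Q-x_0$. It appends the equations of the affine hull of $Q$ to $h$, checks that the enlarged system has full rank, solves it by a theorem of Hestenes [5], and shows that the resulting curve stays in $Q$. The remaining directions are reached through three lemmas on relative interiors and the closedness of the cone of attainable directions.

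In this note all directions are treated at once, and none of those steps is needed. Our tools are known. The use of Brouwer's theorem follows Halkin, and applying it to a rescaled map close to the identity is standard in control theory; see, for instance, Motta and Rampazzo [7]. The closest argument we know is that of Dolgopolik [3, Theorem 3.2], inspired by Di's work, which concerns the contingent cone for quasidifferentiable constraints without a set constraint. The piecewise linear map of our Lemma 3.2 appears there.

The simplification comes from two choices. We search for a zero of $h$ among convex combinations of points of $Q$, so the set constraint holds automatically, even for boundary directions. We also apply Brouwer's theorem on one fixed ball to maps that tend to zero, so the fixed point equation itself gives tangency, with no shrinking radius or diagonal argument.

Section 2 fixes the notation and states the two classical results we use. Section 3 contains the theorem and its proof. In Section 4 we comment on the role of Brouwer's theorem and on the hypotheses.

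## 2. Notations and preliminaries

For $S\subset\mathbb R^n$ we write $\operatorname{cl}S$ for the closure, $d(\cdot,S)$ for the distance to $S$, and $\operatorname{cone}S=\{\lambda x:\lambda\ge0,\ x\in S\}$. Two tangent cones at $x_0\in S$ will be used.

(a) The *contingent cone* $T(S,x_0)$ consists of the limits of sequences $\lambda_j(x_j-x_0)$ with $\lambda_j>0$, $x_j\in S$ and $x_j\to x_0$.

(b) The *cone of attainable directions* $A(S,x_0)$ consists of the vectors $v$ for which there are $\delta>0$ and $\gamma:[0,\delta]\to S$ with $\gamma(0)=x_0$ and $(\gamma(t)-x_0)/t\to v$ as $t\to0^+$. As in [6], $\gamma$ need not be continuous for $t>0$.

Clearly $A(S,x_0)\subset T(S,x_0)$. For convex $Q$, the contingent and normal cones are

$$T(Q,x_0)=\operatorname{cl}\operatorname{cone}(Q-x_0),\qquad N(Q,x_0)=\{u:\langle u,x-x_0\rangle\le0\ \ \forall x\in Q\}.$$

We put $H=h^{-1}(0)$ and $K(H)=\operatorname{Ker}\nabla h(x_0)$. In $\mathbb R^r$, $e_1,\dots,e_r$ is the canonical basis and $B=\{y:\sum_k|y_k|\le1\}$. For a real number $\alpha$, let $\alpha^\pm=\max\{\pm\alpha,0\}$.

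The proof relies on the following two results.

*Supporting hyperplane theorem* [8, Section 11]. If $D\subset\mathbb R^r$ is convex and $0\in D$ is not an interior point of $D$, then there is $\nu\ne0$ with $\langle\nu,z\rangle\ge0$ for all $z\in D$.

*Brouwer's theorem* [1]. Every continuous map of a nonempty compact convex subset of $\mathbb R^r$ into itself has a fixed point.

## 3. The Lyusternik type theorem

**Theorem 3.1** (Jiménez and Novo [6, Theorem 3.2]). *Assume that:*

(a) *$h:\mathbb R^n\to\mathbb R^r$ is continuous near $x_0$ and Fréchet differentiable at $x_0$;*

(b) *$Q\subset\mathbb R^n$ is convex and $x_0\in H\cap Q$;*

(c) *for $\nu\in\mathbb R^r$,*

$$0\in\sum_{k=1}^r\nu_k\nabla h_k(x_0)+N(Q,x_0)\ \Longrightarrow\ \nu=0.\tag{RC}$$

*Then*

$$\operatorname{cl}\big[K(H)\cap\operatorname{cone}(Q-x_0)\big]=A(H\cap Q,x_0)=T(H\cap Q,x_0)=K(H)\cap T(Q,x_0).$$

By translation we take $x_0=0$. Write $L=\nabla h(0)$ and $C=\operatorname{cone}Q$, so that $C$ is a convex cone and $T(Q,0)=\operatorname{cl}C$. Condition (RC) enters only through the next lemma.

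**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, there are $\rho>0$ and a continuous map $s:\mathbb R^r\to C$ with $s(0)=0$, $s(B)\subset Q$ and $Ls(y)=\rho y$ for all $y$.*

**Proof.** By (RC), no $\nu\neq0$ satisfies $\langle\nu,Lq\rangle\ge0$ for all $q\in Q$. Hence $0$ is an interior point of the convex set $L(Q)$. Choose $\rho>0$ and $a_k,b_k\in Q$ with $La_k=\rho e_k$ and $Lb_k=-\rho e_k$, and put

$$s(y)=\sum_{k=1}^r\big(y_k^+a_k+y_k^-b_k\big).$$

For $y\in B$ this is a convex combination of $0$ and the points $a_k,b_k$, so it lies in $Q$. The other properties are immediate from the formula. □

**Proof of Theorem 3.1.** Let $v\in K(H)\cap\operatorname{cl}C$. As $t$ decreases to $0$, the sets $t^{-1}Q$ increase and their union is $C$, so $d(v,t^{-1}Q)\to0$. We can therefore choose $v_t$ with $tv_t\in Q$ and $v_t\to v$. For $0<t\le1$ and $y\in B$, convexity gives

$$x_t(y):=(1-t)\,tv_t+t\,s(y)\in Q.\tag{1}$$

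As $t\to0^+$, $x_t(y)/t$ converges uniformly on $B$ to the bounded function $v+s(y)$. Since $h(x)=Lx+o(\|x\|)$ and $L(v+s(y))=\rho y$, it follows that

$$\Phi_t(y):=y-\frac{h(x_t(y))}{\rho t}\longrightarrow0\quad\text{uniformly on }B.\tag{2}$$

Thus, for all small $t$, $\Phi_t$ maps $B$ into $B$. It is also continuous, because $x_t(B)$ lies in a neighborhood of $0$ on which $h$ is continuous. Brouwer's theorem gives $y_t\in B$ with $y_t=\Phi_t(y_t)$. This equation says that $h(x_t(y_t))=0$, and by (2) it also forces $y_t\to0$. Set $\gamma(0)=0$ and $\gamma(t)=x_t(y_t)$. Then $\gamma(t)\in H\cap Q$ and

$$\gamma(t)/t=(1-t)v_t+s(y_t)\to v,$$

so $v\in A(H\cap Q,0)$.

Conversely, if $x_j\in H\cap Q$, $x_j\to0$, $\lambda_j>0$ and $\lambda_jx_j\to w$, then $w\in\operatorname{cl}C$ and $Lw=\lim\lambda_jh(x_j)=0$. We have proved

$$K(H)\cap\operatorname{cl}C\subset A(H\cap Q,0)\subset T(H\cap Q,0)\subset K(H)\cap\operatorname{cl}C,$$

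which gives the last two equalities.

Finally, with $v$ and $v_t$ as above, the points $v_t+s(-Lv_t/\rho)$ belong to $K(H)\cap C$ and tend to $v$. So $K(H)\cap C$ is dense in the closed set $K(H)\cap\operatorname{cl}C$, which gives the first equality. □

## 4. Final remarks

(1) Brouwer's theorem, or something as strong, is needed in any proof, because it follows from Theorem 3.1 already when $Q$ is the whole space. Let $D\subset\mathbb R^r$ be nonempty, compact and convex, let $P$ be the metric projection onto $D$, and let $\varphi:D\to D$ be continuous. Define $h:\mathbb R\times\mathbb R^r\to\mathbb R^r$ by

$$h(\tau,z)=z-\tau^2\varphi\big(P(z/\tau^2)\big)\quad(\tau\ne0),\qquad h(0,z)=z.$$

Since $\varphi$ is bounded, $h$ is continuous and is Fréchet differentiable at the origin, with surjective derivative $(\tau,z)\mapsto z$. Theorem 3.1 gives $(1,0)\in T(H,0)$, so $h$ has a zero with $\tau\ne0$. Then $w=z/\tau^2$ satisfies $w=\varphi(Pw)\in D$, and hence $w=\varphi(w)$.

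(2) The proof never uses the finite dimension of the domain, since separation and Brouwer's theorem are both applied in $\mathbb R^r$. Theorem 3.1 therefore holds, with the same proof, when $\mathbb R^n$ is replaced by a real normed space and $N(Q,x_0)$ is taken in its dual. The number of equations must remain finite.

(3) Theorem 3.1 has exactly the hypotheses and conclusion of [6, Theorem 3.2]. It can thus be used without change in the derivation of the optimality conditions in [6, Sections 4–6], which we do not repeat.
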